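# The exact decay rate of the optimal transport cost over mixing volume-preserving Anosov flows in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the control energy needed to steer one density to another decays with the time horizon when the ambient flow is uniformly chaotic. The drift is any smooth, mixing, volume-preserving Anosov flow on a closed three-manifold, and the controls satisfy a Kalman-type rank condition. The densities are smooth, positive and not both uniform. We prove that the exponential decay rate of the optimal cost, defined by a limit superior, equals

$$\min\Big\{-\Lambda(-2),\ \ \frac\gamma2+\min_{0<q\le2}\frac{\gamma+\Lambda(q)}q\Big\}.$$

Here $\Lambda$ is the generalized Lyapunov exponent of the drift and $\gamma$ is the rate at which it mixes the two densities. The rate is attained by controls that act only in two windows of fixed length. When the second term is the minimum, the displacement at mid-horizon is carried by agents with one explicit finite-time Lyapunov exponent. For a swarm of unicycles on a closed hyperbolic surface, with uniformly distributed headings, the rate is an explicit function of a Laplace eigenvalue.

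## 1. Introduction

A chaotic flow amplifies small perturbations, so agents moving in it can travel far with little effort. For a single trajectory this is the principle of targeting [21]. For a swarm there is an additional freedom, since only the final distribution is prescribed. Consider agents governed by

$$\dot x=X(x)+\sum_{i=1}^n u_i(t)g_i(x),\qquad 0\le t\le T. \tag{1}$$

Let $\mathcal C_T(\rho_0,\rho_1)$ be the least mean value of $\int_0^T|u|^2dt$ with which the density $\rho_0$ can be steered to $\rho_1$.

Elamvazhuthi and Grover [8] computed this cost by a set-oriented method. In a chaotic double gyre they found that it falls rapidly with $T$, and that the optimal transport makes increasing use of the invariant manifolds of the drift. Their companion paper [12] asks for a quantitative analysis of the long-time limit. Two questions arise. Which dynamical quantities determine the decay of the cost, and which trajectories carry the transport?

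For linear systems the controllability Gramian gives the answer [5]. For nonlinear systems there are existence results and dynamical formulations at a fixed horizon [1, 9], and the point-to-point cost has been used to detect coherent sets [16]. Without control, exponential convergence in Wasserstein distance is known for Anosov diffeomorphisms [2], and smooth mixing Anosov flows in dimension three mix exponentially [23]. Exponential mixing readily implies that $\mathcal C_T$ decays at some exponential rate. To our knowledge, the sharp rate has not been determined for any Anosov flow.

**Contributions:** We answer both questions for mixing volume-preserving Anosov flows in dimension three and smooth positive densities, under a rank condition that allows underactuation. Theorem 3.1 expresses the rate through the statistics of stretching and the decay of the transfer operator. The formula has three regimes, and all three occur for unicycles on negatively curved surfaces. In two of them, Theorem 3.2 identifies the agents that carry the transport. Unless the stretching is uniform, these agents form an exponentially small fraction of the swarm.

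A competition between local stretching and global modes is familiar from passive scalar decay [13, 22]. Control changes the global rate, because mass can be relayed through strongly stretching trajectories until their capacity is exhausted. Our main tool is a multiscale Poincaré inequality that quantifies this relay (Proposition 3.9). Flows with mixed phase space, including the double gyre, are outside the scope of the theorems.

## 2. Background and Mathematical Preliminaries

We make the following assumptions throughout.

- **(A1)** $M$ is a closed connected smooth Riemannian three-manifold with volume $m$, and $m(M)=1$. The flow $\phi_t$ of $X$ is $C^\infty$, Anosov, topologically mixing, and preserves $m$.
- **(A2)** The $g_i$ are smooth, and the fields $\operatorname{ad}_X^kg_i$, $k\ge0$, span every tangent space.
- **(A3)** $\rho_0,\rho_1$ are $C^\infty$, strictly positive probability densities, not both identically $1$.

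Constants implicit in $\lesssim$ and $\asymp$ may depend on these data and on fixed auxiliary parameters. They do not depend on time, test functions or controls. A constant $C$ in an exponent is also independent of the small parameters $\varepsilon$ and $\eta$.

### 2.1. Optimal Transport with Drift

Let $c_T(x,y)$ be the infimum of the energy $\mathcal E=\int_0^T|u|^2dt$ over trajectories of Eq. (1) from $x$ to $y$. Then

$$\mathcal C_T=\inf_\pi\int c_T\,d\pi,$$

where $\pi$ ranges over couplings of $\rho_0m$ and $\rho_1m$. By measurable selection, $\mathcal C_T$ is also the infimum of $\mathbb E\mathcal E$ over random controlled trajectories with these endpoint laws. We call such a random trajectory a *plan*.

We write $W_p$ for the Wasserstein distance, and $\|\nu\|_{-1}=\sup\{\int F\,d\nu:F\in C^\infty,\ \|\nabla F\|_2\le1\}$. Peyre's inequality [19, Corollary 3] states that, for a positive probability density $f$ and any probability measure $\sigma$,

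$$W_2(fm,\sigma)\le2(\min f)^{-1/2}\|fm-\sigma\|_{-1}. \tag{2}$$

**Lemma 2.1.** *There is $T_0$ such that $c_{T_0}(x,y)\lesssim d(\phi_{T_0}x,y)^2$ for all $x,y\in M$.*

*Proof.* By (A2), the linearization along each drift trajectory is controllable on $[0,1]$ [6, Chapter 1]. The implicit function theorem and compactness give $r_0>0$ such that $c_1(x,y)\lesssim d(\phi_1x,y)^2$ whenever $d(\phi_1x,y)\le r_0$.

By mixing and compactness, there is $T_0>2$ such that $\phi_{T_0-2}B(\phi_1x,r_0)$ meets $\phi_{-1}B(y,r_0)$ for all $x,y$. Hence $c_{T_0}$ is bounded. If $d(\phi_{T_0}x,y)\le r_0$, we drift for time $T_0-1$ and use the local estimate. ∎

### 2.2. Invariant Manifolds and Stretching Statistics

Write $TM=E^s\oplus\mathbb RX\oplus E^u$ and $J_t(x)=\|D\phi_t|_{E^u(x)}\|$. Let $\mathcal W^s_R(x)$ be the strong stable arc of radius $R$ about $x$. Integrals over arcs are taken with respect to arclength. We use the following known facts, for which [10] is a general reference.

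**(F1)** Strong leaves are dense, and the weak foliations are $C^1$ [14]. The one-form $\alpha$ with $\alpha(X)=1$ and kernel $E^s\oplus E^u$ is Hölder of every exponent less than one [11].

**(F2)** For $t\ge0$, $\|D\phi_t|_{E^s}\|\asymp1/J_t$. Moreover $J_t(x)\asymp J_t(x')$ if $x,x'$ are at bounded distance in a weak stable leaf, or if $\phi_tx,\phi_tx'$ are at bounded distance in a weak unstable leaf.

**(F3)** Leaves are uniformly smooth. The conditional densities of $m$ on local leaves are uniformly positive and uniformly smooth along those leaves [17]. For $t\ge0$, the derivatives of any fixed order of $\phi_t$ along weak stable leaves, and of $\phi_{-t}$ along weak unstable leaves, are bounded.

**(F4)** There is a convex real-analytic function $\Lambda$, the *generalized Lyapunov exponent*, such that for each $q\in\mathbb R$

$$\int_MJ_t^q\,dm\asymp e^{t\Lambda(q)}\asymp\int_{\mathcal W}J_t^q .$$

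Here $\mathcal W$ is any unstable arc whose length lies in a fixed compact subset of $(0,\infty)$. The number $\Lambda(q)$ is the pressure of $(q-1)\partial_t\log J_t|_{t=0}$. The estimates follow from the volume lemma and the Gibbs property [3, 10].

All of these statements are invariant under time reversal, with the same $\Lambda$. Put

$$\lambda=\Lambda'(0),\qquad \chi_{\min}=\lim_{t\to\infty}\tfrac1t\min_M\log J_t,\qquad \kappa_0=-\Lambda(-2).$$

Convexity and the variational principle for pressure give

$$0<\chi_{\min}\le\lambda,\qquad 0<\kappa_0\le\min\{2\lambda,3\chi_{\min}\}. \tag{3}$$

By (F1), we can fix finitely many *boxes* $\Theta(s,y,\tau)=\phi_\tau\Sigma(s,y)$ as follows. Each $\Sigma:[0,1]^2\to M$ is a $C^1$ embedding onto a small surface transverse to $X$. Its $s$-curves lie in weak stable leaves and its $y$-curves in weak unstable leaves. The sets $\Theta((\frac14,\frac34)^2\times(-1,1))$ cover $M$. In these coordinates $dm\asymp ds\,dy\,d\tau$.

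### 2.3. Transfer Operator and Mixing Rate

The transfer operator sends a density $\rho$ to $\rho\circ\phi_{-t}$. The theorem of Tsujii and Zhang [23], together with uniform boundedness, gives $c>0$ such that

$$\Big|\int F_1\,(F_2\circ\phi_t)\,dm-\int F_1\,dm\int F_2\,dm\Big|\lesssim e^{-c|t|}\|F_1\|_{C^1}\|F_2\|_{C^1}. \tag{4}$$

**Definition 2.2.** *The **mixing rate** $\gamma\in(0,\infty]$ of $(\rho_0,\rho_1)$ is the supremum of the numbers $a$ such that, for every smooth $\vartheta$, as $t\to+\infty$,*

$$\int(\rho_0\circ\phi_{-t}-1)\vartheta\,dm=O(e^{-at}),\qquad\int(\rho_1\circ\phi_t-1)\vartheta\,dm=O(e^{-at}).$$

For each $a<\gamma$, the Banach–Steinhaus theorem bounds the implied constants by a multiple of $\|\vartheta\|_{C^k}$, for some $k$.

## 3. Problem Setup and Long-Horizon Analysis

### 3.1. Formulation of the Main Results

Define

$$\Gamma(\gamma)=\frac\gamma2+\min_{0<q\le2}\frac{\gamma+\Lambda(q)}q,\qquad\Gamma(\infty)=\infty. \tag{5}$$

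**Theorem 3.1.** *Under (A1)–(A3),*

$$\limsup_{T\to\infty}\frac1T\log\mathcal C_T(\rho_0,\rho_1)=-\min\{\kappa_0,\Gamma(\gamma)\}.$$

*The same holds if the controls must vanish on $[T_0,T-T_0]$. If $\kappa_0\le\Gamma(\gamma)$, the limit superior is a limit.*

To describe the minimum in Eq. (5), set

$$I(q)=q\Lambda'(q)-\Lambda(q),\qquad\beta(q)=2\Lambda'(q)-I(q).$$

The quotient in Eq. (5) has derivative $(I(q)-\gamma)/q^2$, and $I$ is nondecreasing on $[0,2]$ with $I(0)=0$. Thus the minimizer $q_*$ equals $2$ if $I(2)\le\gamma$, and otherwise solves $I(q_*)=\gamma$. In both cases

$$I(q_*)\le\gamma,\qquad\Gamma(\gamma)=\gamma+\tfrac12\beta(q_*). \tag{6}$$

For $0\le q\le2$, convexity gives $\beta(q)=(2-q)\Lambda'(q)+\Lambda(q)\ge2\lambda\ge\kappa_0$. In particular $\Gamma(\gamma)\ge\gamma+\lambda$. The function $\Gamma$ is increasing and concave, hence continuous on $(0,\infty)$.

For a plan on $[0,T]$, put $t=T/2$ and

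$$d^-=d(x(t),\phi_tx(0)),\qquad d^+=d(x(t),\phi_{-t}x(T)).$$

These measure the displacement due to control in each half of the horizon.

**Theorem 3.2.** *Assume (A1)–(A3) and $\Gamma(\gamma)\le\kappa_0$. Let $\chi_*=\Lambda'(q_*)$, fix $\eta>0$, and put*

$$\mathcal R_t=\{x:|t^{-1}\log J_t(x)-\chi_*|\le\eta\}.$$

*Every family of plans with $\mathbb E\mathcal E\le e^{o(T)}\mathcal C_T$ satisfies*

$$\limsup_{t\to\infty}\frac1t\log\mathbb E(d^-+d^+)=-\gamma,$$

$$\limsup_{t\to\infty}\frac1t\log\mathbb E\big(d^-\mathbf 1_{x(0)\notin\mathcal R_t}+d^+\mathbf 1_{\phi_{-t}x(T)\notin\mathcal R_t}\big)<-\gamma.$$

*If $\Lambda$ is not linear, then $\chi_*>\lambda$, and $m(\mathcal R_t)$ decays exponentially for $\eta<\chi_*-\lambda$.*

**Remark 3.3.** The formula can be read as follows. Trajectories with finite-time exponent $\Lambda'(q)$ over time $t$ occupy volume about $e^{-I(q)t}$. The drift leaves an imbalance of about $e^{-\gamma T/2}$ at mid-horizon.

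| Regime | Rate | What limits the transport |
|---|---|---|
| $\kappa_0\le\Gamma(\gamma)$ | $-\Lambda(-2)$ | Weakly stretching trajectories |
| $\Gamma(\gamma)<\kappa_0$, $\gamma\ge I(2)$ | $\gamma+\Lambda(2)/2$ | The energy needed to move the imbalance |
| $\Gamma(\gamma)<\kappa_0$, $\gamma<I(2)$ | $\gamma/2+\chi_*$ | The volume of strongly stretching trajectories available to carry it |

We first prove the two lower bounds on the cost. We then estimate oscillations along invariant manifolds, and obtain the upper bound by duality.

### 3.2. Lower Bounds on the Cost

**Proposition 3.4.** $\liminf_{T\to\infty}T^{-1}\log\mathcal C_T\ge-\kappa_0$.

*Proof.* By time reversal we may assume that $\rho_0$ is not constant. Put $h=\rho_0-\rho_1\circ\phi_T$. By density of stable leaves and compactness, there is $R$ such that every $\mathcal W^s_R(x)$ passes close to a maximum and a minimum of $\rho_0$. The oscillation of $\rho_1\circ\phi_T$ on these arcs tends uniformly to zero. Hence $\int_{\mathcal W^s_R(x)}h^2\gtrsim1$ for large $T$.

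The range of $\log J_T$ has length $O(T)$. By (F4), there is therefore a number $L=L(T)$ such that

$$Z=\{\log J_T\le L\}\quad\text{satisfies}\quad e^{-2L}m(Z)\gtrsim T^{-1}e^{-\kappa_0T}.$$

By (F2), there is a constant $C_0$ such that $\log J_T\le L+C_0$ on $\mathcal W^s_R(x)$ for all $x\in Z$.

Fix $\varepsilon>0$ and a smooth function $a$ within $\varepsilon$ of $\partial_t\log J_t|_{t=0}$. Let $b\ge0$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define

$$\zeta=b\Big(\int_0^Ta\circ\phi_s\,ds-L-C_0-\varepsilon T\Big),\qquad\psi=\zeta h.$$

Then $\zeta=1$ on the arcs just considered, so Fubini's theorem gives $\int\psi h\,dm\gtrsim m(Z)$. On the support $U$ of $\zeta$ we have $J_T\lesssim e^{L+2\varepsilon T}$. Markov's inequality for $J_T^{-2}$ gives $m(U)\lesssim Te^{4\varepsilon T}m(Z)$.

For $s,t\in[0,T]$ we have $\|D\phi_{s-t}(\phi_tx)\|\lesssim J_T(x)$. Consequently $\operatorname{Lip}(\psi\circ\phi_{-t})\lesssim Te^{L+2\varepsilon T}$. Differentiating $\psi(\phi_{-t}x(t))$ along Eq. (1) yields

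$$|\psi(x(0))-\psi(\phi_{-T}x(T))|\lesssim T^{3/2}e^{L+2\varepsilon T}\mathcal E^{1/2}.$$

For any plan, the difference inside the absolute value has expectation $\int\psi h\,dm$. It vanishes outside an event of probability $O(m(U))$. By Cauchy–Schwarz,

$$m(Z)^2\lesssim T^3e^{2L+4\varepsilon T}m(U)\,\mathbb E\mathcal E.$$

Thus $\mathbb E\mathcal E\gtrsim T^{-5}e^{-(\kappa_0+8\varepsilon)T}$. ∎

**Lemma 3.5.** *Fix $\varepsilon>0$ and $q\in(0,2]$. For every plan and Borel set $A$, with $t=T/2$,*

$$\mathbb E\big(d^-\mathbf 1_{x(0)\in A}+d^+\mathbf 1_{\phi_{-t}x(T)\in A}\big)\lesssim e^{\varepsilon t}(\mathbb E\mathcal E)^{\frac q{2+q}}\Big(\int_AJ_t^q\,dm\Big)^{\frac2{2+q}}.$$

*Proof.* Since $\|D\phi_L\|\lesssim J_L$, we can choose $L$ large and then $r>0$ small so that $J_L\ge1$ and

$$d(\phi_Lx,\phi_Lx')\le e^{\varepsilon L}J_L(x)\,d(x,x')\quad\text{if }d(x,x')\le r.$$

Put $d_k=d(x(kL),\phi_{kL}x(0))$. As long as $d_k\le r$,

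$$d_{k+1}\le e^{\varepsilon L}J_L(\phi_{kL}x(0))\,d_k+c_L\mathcal E^{1/2}.$$

By induction, $d_k\le c_Lk\,e^{\varepsilon kL}J_{kL}(x(0))\mathcal E^{1/2}$ until this increasing bound exceeds $r$. After that it holds up to the factor $\operatorname{diam}(M)/r$. Renaming $\varepsilon$, we obtain

$$d^-\lesssim e^{\varepsilon t}\min\{1,J_t(x(0))\mathcal E^{1/2}\}\le e^{\varepsilon t}\big(J_t(x(0))\mathcal E^{1/2}\big)^{2q/(2+q)}.$$

Now apply Hölder's inequality and the boundedness of $\rho_0$. The estimate for $d^+$ follows by time reversal and (F2). ∎

**Proposition 3.6.** *If $\gamma<\infty$, every family of plans satisfies $\limsup t^{-1}\log\mathbb E(d^-+d^+)\ge-\gamma$. Consequently $\limsup T^{-1}\log\mathcal C_T\ge-\Gamma(\gamma)$.*

*Proof.* We have $\mathbb E(d^-+d^+)\ge W_1(\rho_0\circ\phi_{-t},\rho_1\circ\phi_t)$. Suppose that the right side is $O(e^{-\gamma_1t})$ with $\gamma_1>\gamma$. Since $\operatorname{Lip}(\phi_s)\le e^{C|s|}$, for small $\varepsilon>0$ and both choices of sign,

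$$W_1\big(\rho_0\circ\phi_{-(1\mp\varepsilon)t},\ \rho_1\circ\phi_{(1\pm\varepsilon)t}\big)=O(e^{-\gamma t}).$$

Test against a smooth function. By Definition 2.2, the density advected for time $(1+\varepsilon)t$ differs from $1$ by $O(e^{-\gamma t})$. So does the density advected for time $(1-\varepsilon)t$. Using both signs gives $\gamma\ge\gamma/(1-\varepsilon)$, a contradiction.

The second assertion follows from Lemma 3.5 with $A=M$ and $q=q_*$, and (F4). ∎

### 3.3. Oscillation along Invariant Manifolds

For a function $F$ on $M$, define

$$\omega^s(F)=\int_M\int_{\mathcal W^s_1(x)}|F(x)-F(x')|\,dx'\,dm(x),\qquad\omega^s_t(F)=\omega^s(F\circ\phi_{-t}).$$

Define $\omega^u$ and $\omega^u_t$ in the same way, and put $\omega_t=\omega^s_t+\omega^u_t$. Replacing the radius $1$ by another fixed radius changes these quantities by a bounded factor. This follows from (F3) and the triangle inequality along a chain of overlapping arcs.

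From now on we write

$$f=\rho_0\circ\phi_{-T_0},\qquad G=\rho_1\circ\phi_{T+T_0}.$$

**Lemma 3.7.** *Let $0<\bar\gamma<\gamma$. For smooth $F$ and integers $1\le t_*\le T$,*

$$\Big|\int G(f-1)F\,dm\Big|\lesssim\sum_{t=0}^{t_*-1}e^{-\bar\gamma t}\omega^s_t(F)+e^{-\bar\gamma t_*}\|F\|_1.$$

*Proof.* Put $v_t=f\circ\phi_{-t}-1$. We first show that there is $p$ such that

$$\Big|\int_{\mathcal W^s_1(x)}v_t\vartheta\Big|\lesssim e^{-\bar\gamma t}\|\vartheta\|_{C^p} \tag{7}$$

for $\vartheta$ compactly supported in the arc. We use a Fourier argument along leaves of the kind found in [14].

After a partition of unity, the arc is the $s$-axis of a uniformly smooth chart $(s,w)\in\mathbb R\times\mathbb R^2$ in which weak unstable leaves are graphs over $w$. For a cutoff $b$ with $b(0)=1$, let

$$\Phi(w)=b(w)\int\vartheta(s)v_t(s,w)\,ds.$$

Choose $\gamma_1\in(\bar\gamma,\gamma)$. Section 2.3 gives $|\hat\Phi(\xi)|\lesssim e^{-\gamma_1t}(1+|\xi|)^k\|\vartheta\|_{C^k}$ for some $k$. On the other hand, we can disintegrate over weak unstable leaves and integrate by parts in $w$. By (F3), this gives $|\hat\Phi(\xi)|\lesssim(1+|\xi|)^{-p}\|\vartheta\|_{C^p}$ for every $p$. Hence, for $R\ge1$ and $p\ge k+3$,

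$$|\Phi(0)|\lesssim(e^{-\gamma_1t}R^{k+2}+R^{2-p})\|\vartheta\|_{C^p}.$$

Taking $R=e^{(\gamma_1-\bar\gamma)t/(k+2)}$ and $p$ large proves Eq. (7).

Let $A$ be convolution in stable arclength with an even smooth bump of integral one, supported in $(-1,1)$. By Fubini's theorem along leaves, every continuous $v$ satisfies

$$\int v\,dm=\int_M\Big(\int_{\mathcal W^s_1(x)}v\,\vartheta_x\Big)dm(x). \tag{8}$$

Here $\vartheta_x$ is the bump centered at $x$, multiplied by the conditional density normalized to equal one at $x$. These functions are uniformly smooth.

Put $A_tF=(A(F\circ\phi_{-t}))\circ\phi_t$, and decompose

$$F=(F-A_0F)+\sum_{t<t_*}(A_t-A_{t+1})F+A_{t_*}F.$$

The first term has $L^1$ norm $O(\omega^s_0(F))$.

The function $((A_t-A_{t+1})F)\circ\phi_{-t}$ is obtained from $F\circ\phi_{-t}$ by a leafwise operator that annihilates constants and has a uniformly smooth kernel of bounded range. The integral over $x$ of its $C^p$ norm on $\mathcal W^s_1(x)$ is therefore $O(\omega^s_t(F))$. For $(A_{t_*}F)\circ\phi_{-t_*}$ the corresponding integral is $O(\|F\|_1)$.

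Finally, $G\circ\phi_{-t}$ is uniformly smooth along stable leaves for $t\le T$. We change variables by $\phi_{-t}$ in each term and apply Eqs. (7)–(8). ∎

**Lemma 3.8.** *For small $r>0$ let $t_r=(9/c)\log(1/r)$, with $c$ as in Eq. (4). Uniformly in $r$ and in smooth $F$,*

$$\|F\|_1\lesssim\Big|\int F\,dm\Big|+r^{-1}\big(\omega_0(F)+\omega_{t_r}(F)\big)+r\|XF\|_1.$$

*Proof.* Let $Q$ be a mollifier at scale $r$ with $Q1=1$. Its kernel is $O(r^{-3})$, with gradient $O(r^{-4})$.

Take $x=\Theta(s,y,\tau)$ and $x'=\Theta(s',y',\tau')$ whose coordinates differ by $O(r)$. Follow the stable leaf of $x$ and the unstable leaf of $x'$ to the orbit $\Theta(s',y,\cdot)$. Both arrival points have flow coordinate $\tau+O(r)$, and we join them along that orbit. Integrating the increments of $F$ over all six coordinates gives $O(r^2\omega_0(F))$ for the two leaves and $O(r^4\|XF\|_1)$ for the orbit. Hence

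$$\|F-QF\|_1\lesssim r^{-1}\omega_0(F)+r\|XF\|_1. \tag{9}$$

Write $UF=F\circ\phi_{-t_r}$. Since $Q$ is uniformly bounded on $L^1$,

$$\|F\|_1=\|UF\|_1\lesssim\|UF-QUF\|_1+\|F-QF\|_1+\|QUQF\|_1.$$

By Eq. (4), the last term is at most $|\int QF\,dm|+O(r^{-8}e^{-ct_r})\|F\|_1$. The coefficient of $\|F\|_1$ is $O(r)$, so that term can be absorbed. Now apply Eq. (9) to $F$ and $UF$. ∎

For a pair $\psi=(\psi_0,\psi_1)$ of smooth functions, set

$$[\psi]=\|\nabla\psi_0\|_2+\|\nabla(\psi_1\circ\phi_{-T})\|_2,\qquad D(\psi)=\|\psi_1-\psi_0\|_1,$$

and $\|\psi\|_1=\|\psi_0\|_1+\|\psi_1\|_1$. The next result is the main estimate.

**Proposition 3.9 (relay inequality).** *Fix $0<\bar\gamma<2\chi_{\min}$, $q\in(0,2]$ and a small $\varepsilon>0$. Write $I=I(q)$ and $\beta=\beta(q)$. Let $T$ be large, $0\le a\le b\le T$ and $v=\min\{a,T-b\}$. There is a seminorm $\Omega_{a,b}$ on smooth pairs such that, uniformly in $a,b,T$,*

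$$\omega^s_a(\psi_1)+\omega^u_b(\psi_0)\lesssim\Omega_{a,b}(\psi)\lesssim e^{CT}\|\psi\|_1, \tag{10}$$

$$\begin{aligned}\Omega_{a,b}(\psi)\lesssim{}&e^{C\varepsilon T}\Big(e^{-\kappa_0(b-a)/2}\big(e^{-\kappa_0v}+e^{-\beta v/2}\big)[\psi]+e^{Iv}D(\psi)\Big)\\&+e^{-\bar\gamma(b-a)/2}\big(\Omega_{a,b}(X\psi)+\|X\psi\|_1\big).\end{aligned} \tag{11}$$

We prove Proposition 3.9 in Appendix A. The factor $e^{-\beta v/2}$ is the gain from using strongly stretching trajectories, and $e^{Iv}$ is the loss due to their small volume.

### 3.4. Construction of Low-Cost Transport

**Proposition 3.10.** *Suppose that $q\in(0,2]$ and $I(q)<\bar\gamma<\min\{\gamma,2\chi_{\min}\}$. Put $\bar\kappa=\min\{\kappa_0,\bar\gamma+\beta(q)/2\}$. There are plans on $[0,T+2T_0]$, with no control on $[T_0,T+T_0]$, whose expected energy is at most $e^{-\bar\kappa T+o(T)}$.*

*Proof.* **Step 1: duality.** Steer $\rho_0m$ to a probability measure $\sigma$ in time $T_0$, drift for time $T$, and then steer to $\rho_1m$. By Lemma 2.1 and Eq. (2), the best choice of $\sigma$ gives expected energy $O(\mathcal D_T^2)$, where

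$$\mathcal D_T=\min_\sigma\big(\|fm-\sigma\|_{-1}+\|(\phi_T)_*(\sigma-Gm)\|_{-1}\big).$$

The probability measures form a weakly compact convex set. The minimax theorem gives

$$\mathcal D_T=\sup_\psi\Big(\int(\psi_0f-\psi_1G)\,dm+\min_M(\psi_1-\psi_0)\Big),$$

where each of the two norms in $[\psi]$ is at most one. By adding constants, we may assume that $\min(\psi_1-\psi_0)=0$ and $\int\psi_1\,dm=0$. With $D=D(\psi)$, we then have

$$[\psi]\le2,\qquad\Big|\int\psi_i\,dm\Big|\le D,\qquad\|\psi\|_1\lesssim1+D. \tag{12}$$

Now use the identity

$$\psi_0f-\psi_1G=-(\psi_1-\psi_0)fG+G(f-1)\psi_1-f(G-1)\psi_0.$$

The first term on the right has integral at most $-(\min\rho_0)(\min\rho_1)D$. Time reversal exchanges the other two terms and preserves Eq. (12). It therefore suffices to deduce from Eq. (12), for each small $\eta>0$, that

$$\Big|\int G(f-1)\psi_1\,dm\Big|\lesssim e^{C\eta T-\bar\kappa T/2}+o(1)\,D, \tag{13}$$

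uniformly in $\psi$ as $T\to\infty$. We will use Proposition 3.9 with a number $\varepsilon\le\eta$ chosen at the end.

**Step 2: smoothing along the flow.** Put $\delta=e^{-\bar\gamma\eta T/4}$, and fix $p$ with $\delta^p\le e^{-\kappa_0T}$. Choose $k\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,p$. Define

$$\psi^{(j)}=(\delta X)^j\int k(\tau)\,\psi\circ\phi_{\delta\tau}\,d\tau=(-1)^j\int k^{(j)}(\tau)\,\psi\circ\phi_{\delta\tau}\,d\tau.$$

For each fixed $j$, this pair satisfies $D(\psi^{(j)})\lesssim D$ and the bounds in Eq. (12), up to constants. The function $X^p(G(f-1))$ is bounded independently of $T$. By Taylor's formula, replacing $\psi_1$ by $\psi_1^{(0)}$ changes the integral in Eq. (13) by $O(\delta^p(1+D))$, which is acceptable.

**Step 3: the middle of the horizon.** Take $r=\delta^2$, so that $t_r\le C\eta T$. Let $\Omega_*$ be the sum of the four seminorms

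$$\Omega_{t,t+2\eta T},\quad\Omega_{t-2\eta T,t},\qquad t\in\{T/2,\ T/2+t_r\}.$$

Set

$$B_*=e^{C\eta T}\big(e^{-\kappa_0T/2}+e^{-\beta T/4}+e^{IT/2}D\big).$$

Apply Lemma 3.8 to $\psi_1^{(j)}\circ\phi_{-T/2}$. Passing between the two components of $\psi^{(j)}$ costs $O(D)$, so Eqs. (10)–(11) give

$$\|\psi^{(j)}\|_1\lesssim\delta^{-2}\big(\Omega_*(\psi^{(j)})+D\big)+\delta\|\psi^{(j+1)}\|_1,$$

$$\Omega_*(\psi^{(j)})\lesssim B_*+\delta^3\big(\Omega_*(\psi^{(j+1)})+\|\psi^{(j+1)}\|_1\big).$$

Thus $z_j=\|\psi^{(j)}\|_1+\delta^{-2}\Omega_*(\psi^{(j)})$ satisfies $z_j\lesssim\delta^{-2}B_*+\delta z_{j+1}$. Also $z_j\lesssim e^{CT}(1+D)$ by Eq. (10). Iterating a number of times that depends on $\eta$ but not on $T$, we obtain, for each fixed $j$,

$$\|\psi^{(j)}\|_1\lesssim\delta^{-2}B_*. \tag{14}$$

**Step 4: earlier times.** Let $t_*=\lfloor T/2-\eta T\rfloor$. For $\eta T\le t\le t_*$, put

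$$B_t=e^{C\varepsilon T}\big(e^{-\kappa_0T/2}+e^{-\kappa_0(T/2-t)-\beta t/2}+e^{It}D\big).$$

By Eqs. (11) and (14),

$$\Omega_{t,T-t}(\psi^{(j)})\lesssim B_t+\delta^{-1}e^{-\bar\gamma(T/2-t)}\big(\Omega_{t,T-t}(\psi^{(j+1)})+\delta^{-2}B_*\big).$$

The coefficient of the bracket is at most $\delta^3$. The same finite iteration yields

$$\omega^s_t(\psi_1^{(0)})\lesssim B_t+\delta^{-3}e^{-\bar\gamma(T/2-t)}B_*. \tag{15}$$

For $t<\eta T$ we simply differentiate along stable leaves. By (F2), (F4) and Cauchy–Schwarz,

$$\omega^s_t(\psi_1^{(0)})\lesssim\|J_{T-t}^{-1}\|_2\,[\psi^{(0)}]\lesssim e^{-\kappa_0(T-t)/2}. \tag{16}$$

**Step 5: summation.** Insert Eqs. (14)–(16) in Lemma 3.7. For $0\le t\le T/2$,

$$(\bar\gamma+\beta/2)t+\kappa_0(T/2-t)\ge\bar\kappa T/2.$$

It follows that

$$\Big|\int G(f-1)\psi_1^{(0)}dm\Big|\lesssim Te^{C\eta T-\bar\kappa T/2}+T\Big(e^{C\eta T-(\bar\gamma-I)T/2}+e^{C\varepsilon T-(\bar\gamma-I)\eta T}\Big)D.$$

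Since $\bar\gamma>I$, the coefficient of $D$ tends to zero if we take first $\eta$ and then $\varepsilon$ small enough. This proves Eq. (13). ∎

*Proof of Theorem 3.1.* Propositions 3.4 and 3.6 give the lower bounds on the cost.

For the upper bound, take $0<\gamma'<\bar\gamma<\min\{\gamma,2\chi_{\min}\}$, and let $q$ be the minimizer defining $\Gamma(\gamma')$. By Eq. (6), Proposition 3.10 applies, with $\bar\kappa\ge\min\{\kappa_0,\Gamma(\gamma')\}$. Let $\gamma'$ increase to $\min\{\gamma,2\chi_{\min}\}$. The truncation at $2\chi_{\min}$ loses nothing, because Eq. (3) gives

$$\Gamma(2\chi_{\min})\ge2\chi_{\min}+\lambda\ge\kappa_0.$$

The last assertion of the theorem follows from Proposition 3.4. ∎

*Proof of Theorem 3.2.* Theorem 3.1 gives $\mathbb E\mathcal E\le e^{-2\Gamma(\gamma)t+o(t)}$. By Eq. (5),

$$\frac{-2q_*\Gamma(\gamma)+2\Lambda(q_*)}{2+q_*}=-\gamma.$$

The first assertion now follows from Lemma 3.5 with $A=M$, and Proposition 3.6. For $h>0$, (F4) gives

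$$\int_{M\setminus\mathcal R_t}J_t^{q_*}dm\lesssim\sum_\pm e^{t(\Lambda(q_*\pm h)\mp h\chi_*-h\eta)}.$$

For small $h$ this is exponentially smaller than $e^{t\Lambda(q_*)}$. Lemma 3.5 then gives the second assertion.

If $\Lambda$ is not linear, it is strictly convex by analyticity, so $\chi_*>\lambda$. Finally $m(\mathcal R_t)\lesssim e^{t(\Lambda(h)-h(\chi_*-\eta))}$, and the exponent is negative for small $h$ when $\chi_*-\eta>\lambda$. ∎

## 4. Examples

Let $M$ be the unit tangent bundle of a closed connected oriented surface $\mathcal S$ of curvature $\mathcal K<0$. Let $X$ generate the geodesic flow and let $V$ rotate the heading. The system

$$\dot x=(1+u_1)X+u_2V$$

is a unicycle that cruises at unit speed and pays for steering and for deviations from that speed. The geodesic flow satisfies (A1). Assumption (A2) holds because $X,V,[X,V]$ form a frame.

### 4.1. Optimal Transport of Unicycles on a Hyperbolic Surface

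If $\mathcal K=-1$, then $\Lambda(q)=q$, $\kappa_0=2$ and $\Gamma(\gamma)=1+\gamma$.

Suppose that $\rho_0,\rho_1$ satisfy (A3) and depend only on position. Let $\mu$ be the least positive Laplace eigenvalue of $\mathcal S$ that occurs in either density. Then

$$\gamma=\tfrac12-\sqrt{(\tfrac14-\mu)_+}.$$

Indeed, with this value the correlations are $O(te^{-\gamma t})$ by Ratner's estimate [20], applied to the representation generated by $\rho_0-1$ and $\rho_1-1$. Conversely, testing against a suitable eigenfunction gives a nonzero multiple of the spherical function $P_{-1/2+\sqrt{1/4-\mu}}(\cosh t)$, which has no faster exponential decay. Theorem 3.1 gives

$$\limsup_{T\to\infty}\frac1T\log\mathcal C_T=-\frac32+\sqrt{(\tfrac14-\mu)_+}.$$

For comparison, take $\rho_1=1$ and allow control only in a final window of fixed length. The energy is then at least a multiple of $W_1(\rho_0\circ\phi_{-T},1)^2$, so its decay rate is at most $2\gamma\le1$. On a surface with a narrow separating neck, the two sides are almost invariant and $\gamma$ can be arbitrarily small. The optimal rate still exceeds $1$.

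### 4.2. Optimal Transport in Variable Curvature

Suppose that some closed geodesic satisfies

$$3\max_{\text{geodesic}}\sqrt{-\mathcal K}\le\frac1{\operatorname{Area}(\mathcal S)}\int_{\mathcal S}\sqrt{-\mathcal K}.$$

The left side is at least $3\chi_{\min}$ by Jacobi field comparison. The right side is at most $\lambda$ by Manning's inequality [18]. Hence $\kappa_0\le\lambda<\Gamma(\gamma)$, and $T^{-1}\log\mathcal C_T\to\Lambda(-2)$ for every pair satisfying (A3). This is the first regime of Remark 3.3.

For the third regime, let $\mathcal K$ be nonconstant with $-2\le\mathcal K\le-1$. Then $\lambda\le\sqrt2<2\le\kappa_0$. The topological entropy $\Lambda(1)$ exceeds the Liouville entropy $\lambda$ [15], so $\Lambda$ is not linear and $I(2)>0$.

Choose a smooth map $a:\mathcal S\to\mathbb R/\mathbb Z$ that is surjective on fundamental groups. On the associated $k$-fold cover, $\Lambda$ is unchanged and $a$ lifts to a map into $\mathbb R/k\mathbb Z$. For $k\ge3$, take $\rho_0=1+\frac12\cos(2\pi a/k)$ and $\rho_1=1$. Testing against $e^{2\pi ia/k}$ gives the correlation

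$$\tfrac14\int_Me^{t(X+2\pi i(Xa)/k)}1\,dm.$$

On the Banach spaces of [4], zero is an isolated simple eigenvalue of $X$, and multiplication by $Xa$ is bounded. By perturbation theory, the Laplace transform of this correlation has a pole that tends to zero, with residue tending to $1/4$. Thus $\gamma\to0$ and $\Gamma(\gamma)\to\lambda$ as $k\to\infty$. For large $k$ we have both $\Gamma(\gamma)<\kappa_0$ and $\gamma<I(2)$.

## 5. Conclusions and Future Directions

Under (A1)–(A3), the decay rate of the transport cost is determined by the generalized Lyapunov exponent and the mixing rate. It does not depend on the control vector fields. It is always at least $\min\{\kappa_0,\lambda\}$, however slowly the densities mix.

Several extensions remain open. Positivity of the densities is used to absorb the term $D$, so uniform measures on proper subsets require a further argument. We have not shown that the limit superior is a limit when $\Gamma(\gamma)<\kappa_0$. In higher dimensions several stretching rates compete. In flows such as the double gyre, the effect of regular islands must also be taken into account.

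## Appendix A. Proof of Proposition 3.9

We construct a seminorm $\Omega^s(\psi)$, depending only on $\psi_1$, that satisfies Eq. (11), and Eq. (10) without the term $\omega^u_b$. Adding its time-reversed counterpart gives $\Omega_{a,b}$.

The proof compares averages along random paths, in the spirit of canonical-path bounds for Markov chains [7]. The paths are chosen to favor strongly stretching leaves. We work in one box and sum over the boxes at the end.

Put $\chi=\Lambda'(q)$, $N=\varepsilon T$ and $K=\lfloor v/N\rfloor$. Since $K\le1/\varepsilon$, implicit constants may depend on $K$.

**Coordinates and intervals.** Define $\Xi(s,y,\tau)=\Theta(s,y,\tau+\theta(s,y))$, where

$$\theta(s,y)=-\int_0^y\alpha(\partial_y\Sigma(0,y'))\,dy'-\int_0^s\alpha(\partial_s\Sigma(s',y))\,ds'.$$

All $s$-curves of $\Xi$ are strong stable arcs, and its $y$-curves at $s=0$ are strong unstable arcs. Write

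$$J_t^+(y)=J_t(\Sigma(0,y)),\qquad J_t^-(s)=J_t(\phi_{-t}\Sigma(s,0)).$$

Fix a small $\ell>0$. A $y$-interval $Y$ has *order* $t$ if $\phi_t\Xi(0,Y,0)$ has length in $[\ell,1/\ell]$. An $s$-interval $S$ has order $t$ if $\phi_{-t}\Xi(S,0,0)$ has such a length. By (F2),

$$J_t^+\asymp|Y|^{-1}\text{ on }Y,\qquad J_t^-\asymp|S|^{-1}\text{ on }S. \tag{17}$$

At depth zero take $S=[0,1]$, and partition the $y$-axis into intervals of order $b-a$. Subdivide each interval of order $t$ into *children* of order $t+N$, and continue to depth $K$. This is possible for large $T$. At depth $K$ the orders are $KN\le a$ for $s$-intervals and $b-a+KN\le T-a$ for $y$-intervals.

**Shift along the flow.** The unstable leaf through $\Xi(s,y,\tau)$ contains a point $\Xi(s,y',\tau+\Delta)$, where $\Delta=\Delta(s,y,y')$ is small because the box is small. We claim that, if $y,y'$ lie in the same depth-zero interval $Y$,

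$$|\Delta|\lesssim\Delta_0:=e^{-\bar\gamma(b-a)/2}. \tag{18}$$

Lift the boundary of $[0,s]\times[y,y']$ along strong leaves, and close it by an orbit segment of duration $|\Delta|$. The integral of $\alpha$ around this loop, or around any image of it under the flow, is $\pm\Delta$.

Choose $t\in[0,b-a]$ with $J_t^+(y)=J_{b-a}^+(y)^{1/2}$. After applying $\phi_t$, all four strong arcs have length $O(|Y|^{1/2})$. So does the short orbit segment joining their ends. Subtract from $\alpha$ the constant form that agrees with it at one point of the loop, in a local chart. By (F1), $|\Delta|\lesssim|Y|^p$ for every $p<1$. Eq. (18) follows from Eq. (17) and $\bar\gamma<2\chi_{\min}$.

**Moves along lines.** For a function $F$ on $M$, regard $\widetilde F(s,y)=F(\phi_{-a}\Xi(s,y,\cdot))$ as an element of $L^1(\mathbb R,e^{-L|\tau|}d\tau)$. We denote the norm of this space by $\|\cdot\|$. The constant $L$ is chosen so that $\|D\phi_\tau\|\lesssim e^{(L-1)|\tau|}$. Bounded translations in $\tau$ act boundedly. Invariance of $m$ gives $\iint\|\widetilde F\|\,ds\,dy\lesssim\|F\|_1$.

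Set

$$P=\widetilde{\psi_1},\qquad z=\|\widetilde{\psi_1}-\widetilde{\psi_0}\|+\Delta_0\|\widetilde{X\psi_1}\|,$$

$$h(s,y)=\int\Big(|\nabla\psi_0|\circ\phi_{-a}+|\nabla(\psi_1\circ\phi_{-T})|\circ\phi_{T-a}\Big)(\Theta(s,y,\tau))\,e^{-|\tau|}d\tau.$$

Then $\|h\|_{L^2([0,1]^2)}\lesssim[\psi]$. For $s,s'\in S$, differentiation along stable leaves gives

$$\|P(s,y)-P(s',y)\|\lesssim\frac1{J^+_{T-a}(y)}\int_Sh(\cdot,y). \tag{19}$$

For $y,y'$ in an interval $Y$ of any depth, we have

$$\|P(s,y)-P(s,y')\|\lesssim\frac1{J^-_a(s)}\int_Yh(s,\cdot)+z(s,y)+z(s,y'). \tag{20}$$

To see this, replace $\psi_1$ by $\psi_0$ at $y$, differentiate along the unstable leaf, and return to $\psi_1$ at $y'$. The remaining translation by $\Delta$ costs $O(\Delta_0\|\widetilde{X\psi_1}(s,y')\|)$, by Eq. (18).

**Fast children.** For a child of an interval of either type, let $r$ be its length divided by that of its parent. By (F2) and (F4), for each fixed $p\in\mathbb R$,

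$$\sum_{\text{children}}r^{1-p}\asymp e^{N\Lambda(p)}. \tag{21}$$

Call a child *fast* if $r\le e^{-(\chi-\varepsilon)N}$. Apply Eq. (21) with $p$ slightly above and slightly below $q$. As in the proof of Theorem 3.2, all but an exponentially small part of $\sum r^{1-q}$ comes from children with $|N^{-1}\log r+\chi|\le\varepsilon$. For large $T$, the fast children therefore have total relative length at least $1/H$, where

$$H=e^{(I+3\varepsilon)N}.$$

Let $\nu^0$ be the law that selects a child with probability $r$. Let $\nu^1$ be $\nu^0$ conditioned on being fast. Then $\nu^1\le H\nu^0$. Moreover,

$$\sum(\nu^0)^2r\lesssim e^{-\kappa_0N},\qquad\sum(\nu^1)^2r\le He^{-2(\chi-\varepsilon)N}\le e^{-(\kappa_0-5\varepsilon)N}, \tag{22}$$

where the last inequality uses $\beta\ge\kappa_0$.

**Measures on rectangles.** Let $R=S\times Y$ be a product of intervals of depth $j$. If $j<K$, select a child rectangle with the law

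$$\pi=\tfrac13\big(\nu^0\otimes\nu^0+\nu^1\otimes\nu^0+\nu^0\otimes\nu^1\big).$$

Continue to depth $K$, and then select a uniform point. Denote its law by $\mu_R$. We never favor both coordinates at the same step, so the density increases by at most $H$ per step.

Write $\mathsf u$ for normalized Lebesgue measure. Let $\nu_S$ be the law on $S$ obtained by using $\nu^1$ at every step and then selecting a uniform point. Define $\nu_Y$ in the same way. Then

$$\mu_R\le H^K\mathsf u_R,\qquad\mathsf u_R,\ \ \nu_S\otimes\mathsf u_Y,\ \ \mathsf u_S\otimes\nu_Y\ \le\ 3^K\mu_R. \tag{23}$$

Define

$$P_R=\int P\,d\mu_R,\qquad \mathcal O(R)=\int\|P-P_R\|\,d\mu_R,\qquad\Omega^s(\psi)=\sum_{R_0}|R_0|\,\mathcal O(R_0),$$

where the sum runs over the depth-zero rectangles of all boxes.

The first bound in Eq. (23) gives $\Omega^s(\psi)\lesssim H^K\|\psi_1\|_1$. Every sufficiently short stable arc lies on an $s$-curve of some $\Xi$ with $|\tau|\le2$. Hence, by the second bound,

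$$\omega^s_a(\psi_1)\lesssim\sum_{\text{boxes}}\iiint\|P(s,y)-P(s',y)\|\,ds\,ds'\,dy\lesssim\Omega^s(\psi).$$

This proves the required part of Eq. (10).

**The recursion.** We claim that, at depth $j$,

$$\mathcal O(R)\lesssim\sum_{R'}\pi(R')\mathcal O(R')+\int z\,d\mu_R+e^{C\varepsilon T-\beta(K-j)N/2}|R|^{1/2}\|h\|_{L^2(R)}, \tag{24}$$

where the sum over children is absent if $j=K$.

For $j=K$, join two independent uniform points by one move of each type. Eqs. (17), (19) and (20) give $\mathcal O(R)\lesssim\int z\,d\mathsf u_R+\int_Rh$, which suffices.

For $j<K$, let $R'=S'\times Y'$ and $R''=S''\times Y''$ be independent with law $\pi$. Then

$$\mathcal O(R)\le\mathbb E\,\mathcal O(R')+\mathbb E\|P_{R'}-P_{R''}\|.$$

Choose $Y^*$ independently with law $\nu^0$, and use the chain

$$S'\times Y',\qquad S'\times Y^*,\qquad S''\times Y^*,\qquad S''\times Y''.$$

The law of each member is at most $2\pi$.

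Consider the first link. Replace its two means by the means with respect to $\nu_{S'}\otimes\mathsf u_{Y'}$ and $\nu_{S'}\otimes\mathsf u_{Y^*}$. By Eq. (23), the expected error is bounded by a constant times the first term in Eq. (24).

The two new measures have the same $s$-marginal, so Eq. (20) applies. Its $z$-terms contribute $O(\int z\,d\mu_R)$, again by Eq. (23). The remaining term is

$$\int_R\frac{w(s)}{|S|\,J^-_a(s)}\,h(s,y)\,ds\,dy,$$

where $w$ is the density of $\mathbb E\nu_{S'}$ with respect to $\mathsf u_S$. We have $w\le H^{K-j}$, and hence $\int_Rw^2\le H^{K-j}|R|$. On the support of $w$, the last $K-j-1$ subdivisions are fast. Since $KN\le a$, Eq. (17) gives

$$\frac1{|S|\,J^-_a(s)}\lesssim e^{-(\chi-\varepsilon)N(K-j-1)}.$$

Cauchy–Schwarz and $\beta=2\chi-I$ now give the last term in Eq. (24).

The third link is identical. For the middle link, use $\mathsf u_{S'}\otimes\nu_{Y^*}$ and $\mathsf u_{S''}\otimes\nu_{Y^*}$, together with Eq. (19) and $b-a+KN\le T-a$. The same calculation applies with $s$ and $y$ exchanged. This proves Eq. (24).

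**Summation.** Give a descendant $R$ of $R_0$ the weight $\varpi(R)=|R_0|\mu_{R_0}(R)$. At depth zero, (F4) gives

$$\sum\varpi(R_0)^2|R_0|=\sum|R_0|^3\lesssim e^{-\kappa_0(b-a)}.$$

By Eq. (22) and convexity of the square, each subdivision multiplies this sum by at most a constant times $e^{-2(\kappa_0-5\varepsilon)N}$. The rectangles of one depth partition the square, so Cauchy–Schwarz yields

$$\sum_{R\text{ of depth }j}\varpi(R)|R|^{1/2}\|h\|_{L^2(R)}\lesssim e^{C\varepsilon T-\kappa_0(b-a)/2-\kappa_0jN}[\psi].$$

Iterating Eq. (24) through the $K+1$ depths, we obtain

$$\Omega^s(\psi)\lesssim e^{C\varepsilon T-\kappa_0(b-a)/2}\sum_{j=0}^Ke^{-\kappa_0jN-\beta(K-j)N/2}\,[\psi]+\sum_{R_0}|R_0|\int z\,d\mu_{R_0}.$$

The exponent is affine in $j$, so it is largest at $j=0$ or $j=K$. Since $|KN-v|\le\varepsilon T$, this gives the term containing $[\psi]$ in Eq. (11).

It remains to estimate the two parts of $z$. By Eq. (23), the first contributes at most a constant times $H^KD(\psi)\le e^{Iv+3\varepsilon T}D(\psi)$. For the second, write $P'=\widetilde{X\psi_1}$. Since $\mathsf u_{R_0}\le3^K\mu_{R_0}$,

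$$\int\|P'\|\,d\mu_{R_0}\le(1+3^K)\int\|P'-P'_{R_0}\|\,d\mu_{R_0}+\int\|P'\|\,d\mathsf u_{R_0}.$$

Its contribution is therefore at most a constant times $\Delta_0(\Omega^s(X\psi)+\|X\psi\|_1)$. This proves Eq. (11). ∎
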